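# Online Adaptive Principal Component Analysis with a Spare Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of online principal component analysis (PCA) against a moving subspace. The comparator has rank $k$, total loss $L$ and total movement $M\ge 2k$ in trace norm. The learner has rank $k+d$. In high dimension the minimax regret is

$$\widetilde\Theta\Big(M+L^{1/3}M^{2/3}+\min\big\{\sqrt{LM},\ Mk/d\big\}\Big).$$

Thus one spare dimension lowers the exponent of $L$ from $1/2$ to $1/3$, on arbitrary data and without an eigengap. Further spare dimensions do not lower it again. The term $L^{1/3}M^{2/3}$ is absent from the corresponding experts problem, so tracking a subspace is polynomially harder than tracking a subset. For $d=0$ we obtain the rate up to constants, with no dependence on the ambient dimension or the horizon.

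## 1 Introduction

An online learner commits to a decision, observes a new piece of data, and pays a loss. Static regret compares its total loss with that of one fixed decision. In a changing environment every fixed decision may be poor, and two stronger criteria are used. Adaptive regret compares with a fixed decision on each time interval [1]. Tracking regret compares with a sequence of decisions of bounded total movement [2, 3, 4].

In online PCA the decision is a $k$-dimensional subspace of $\mathbb R^n$, and the optimal static regret is known [5, 6]. Yuan and Lamperski [7] treated changing environments by adding a fixed-share step to the algorithm of [5]. Over $T$ rounds their adaptive regret is $O(\sqrt{LD}+D)$, where $L$ bounds the comparator's loss and $D$ is of order $(n-k)\ln(nT)$. Zhao et al. [8] later gave a strongly adaptive bound, and Chen et al. [9] gave tracking bounds for density matrices. All of these are square-root rates, as in the experts problem. The tendency of matrix problems to inherit the rates of their diagonal case is known as the free matrix lunch [10].

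This paper asks how well a moving subspace can be tracked at all. We allow the learner $d\ge0$ spare dimensions, as is customary in paging [11] and matrix sketching [12]. For $L\ge Mk^2$, and up to logarithmic factors, the minimax regret is as follows.

| | Subsets of experts | PCA |
|---|---|---|
| $d=0$ | $\sqrt{LM}$ | $\sqrt{LM}$ |
| $1\le d\le k$ | $Mk/d$ | $L^{1/3}M^{2/3}+Mk/d$ |

For example, fix $k$, let $L$ be of order $T$, and let the comparator move at a small average speed $v$. The regret per round is $v^{1/2}$ without a spare dimension and $v^{2/3}$ with one. For experts, one spare slot gives $v$.

The exponents $1/3$ and $2/3$ are known for exp-concave losses, with polynomial dependence on the dimension [13, 14]. They also arise in stochastic subspace tracking under an eigengap [15]; see [16] for a recent drift analysis of Oja's rule. Our loss is linear and our data are arbitrary. The term $L^{1/3}M^{2/3}$ also carries no polynomial factor in $n$ or $k$. To achieve this, our algorithm relearns only the directions that have moved.

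The algorithm uses matrix exponentiated gradient [17] with positive and negative weights [18], capping [5] and fixed share [2, 7]. Its new ingredient is a contraction that transfers well-fitted directions from the weights to an anchor matrix. Re-centering a learner at its own past predictions appears in [19], and mirror descent with contractive dynamics appears in [20, 9].

For $d=0$ we prove the sharp rate $\sqrt{LM\ln(k+1)}+M\ln(k+1)$, a matrix counterpart of the $\ln k$ competitive ratio of paging [21]. This removes the horizon from the bounds of [7] for PCA and for variance minimization over unit vectors.

### 1.1 Notation

For symmetric matrices, $\langle A,C\rangle=\operatorname{Tr}(AC)$. The trace, Frobenius and spectral norms are $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_2$. Scalar functions act on eigenvalues, as in $\min(A,1)$ and the positive and negative parts $A_+,A_-\succeq0$. Superscripts $\pm$ are only labels. For a projection $\Pi$ we write $\Pi^\perp=I-\Pi$. Let

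$$\mathcal W_m=\{W:\ 0\preceq W\preceq I,\ \operatorname{Tr}W\le m\}.$$

For $Q\succeq0$ and $Z\succ0$, the unnormalized quantum relative entropy is

$$\Delta(Q,Z)=\operatorname{Tr}(Q\ln Q-Q\ln Z-Q+Z)\ge0 .$$

The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\ln(2nT)$. All other hidden constants are absolute.

## 2 Problem Formulation

At time $t=1,\dots,T$ the learner picks a projection $P_t$ of rank $k+d\le n$, possibly at random. A matrix $0\preceq C_t\preceq I$ is revealed, and the loss is $\langle I-P_t,C_t\rangle$. In PCA, $C_t=\mathbf x_t\mathbf x_t^\top$ with $\|\mathbf x_t\|_2\le1$, and the loss equals $\|\mathbf x_t-P_t\mathbf x_t\|_2^2$.

A comparator is a sequence $U_1,\dots,U_T$ of rank-$k$ projections. With $U_0=0$, we require

$$\sum_{t=1}^T\langle I-U_t,C_t\rangle\le L,\qquad \sum_{t=1}^T\|U_t-U_{t-1}\|_1\le M. \tag{1}$$

Loading the first subspace uses $k$ units of movement. Rotating one direction by an angle $\vartheta$ uses $2\sin\vartheta$. The regret is

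$$\mathcal R=\sum_{t=1}^T\mathbb E\langle I-P_t,C_t\rangle-\sum_{t=1}^T\langle I-U_t,C_t\rangle .$$

Let $\mathcal R^*$ be the smallest regret that an algorithm can guarantee for all data and comparators satisfying (1).

**Theorem 1.** *Let $M\ge2k$ and, reading $k/0$ as $\infty$, put*

$$\Psi=M+L^{1/3}M^{2/3}+\min\{\sqrt{LM},\,Mk/d\}.$$

*Then $\mathcal R^*=O(\Psi\ln^2(2nT))$. Conversely, $\mathcal R^*=\Omega(\Psi)$, already for PCA data, once $n$ and $T$ exceed a fixed polynomial in $k,d,L,M$.*

*For $d=0$, every $n>k$ and all sufficiently large $T$,*

$$\mathcal R^*=\Theta\big(\sqrt{LM\ln(k+1)}+M\ln(k+1)\big).$$

The upper bounds follow by taking the better of Theorems 3 and 5, using only $k$ spare dimensions when $d>k$. The lower bounds are Theorem 6.

Our algorithms compute $W_t\in\mathcal W_{k+d}$ deterministically from past data. To *play* $W_t$, raise its eigenvalues within $[0,1]$ until the trace is $k+d$. Then write the result as a mixture of rank-$(k+d)$ projections [5] and sample one. The expected loss is at most $\ell_t=\langle I-W_t,C_t\rangle$, so it suffices to bound $\sum_t\langle U_t-W_t,C_t\rangle$.

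## 3 Learning a Moving Subset of Experts

We begin with the simplest use of spare dimensions. In this section $\operatorname{Tr}C_t\le1$, as in PCA. There are $N$ strategies. Strategy $i$ proposes $W_{t,i}\in\mathcal W_m$ on the rounds when it is awake, and at least one strategy is awake in each round.

**Algorithm 1: Aggregation with spare dimensions**

Input: $0<\varepsilon\le1$. Set $R_i=0$ for all $i$. For $t=1,\dots,T$:

1. Give the awake strategies probabilities $p_i\propto e^{\varepsilon R_i}$, and let $\bar W=\sum_ip_iW_{t,i}$.
2. Play $W_t=\bar W+\varepsilon(\bar W-\bar W^2)$ and receive $C_t$.
3. For each awake $i$, add $\langle W_{t,i}-W_t,C_t\rangle$ to $R_i$.

**Lemma 1.** *We have $W_t\in\mathcal W_{(1+\varepsilon)m}$ and $\sum_ip_i\exp(\varepsilon\langle W_{t,i}-W_t,C_t\rangle)\le1$.*

*Proof.* For $w\in[0,1]$, the number $w+\varepsilon w(1-w)$ lies between $0$ and $\min\{1,(1+\varepsilon)w\}$. This gives the first claim.

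Put $\xi_i=\langle W_{t,i}-\bar W,C_t\rangle\in[-1,1]$, so that $\sum_ip_i\xi_i=0$. By Cauchy–Schwarz and $W_{t,i}^2\preceq W_{t,i}$,

$$\sum_ip_i\xi_i^2\le\sum_ip_i\langle(W_{t,i}-\bar W)^2,C_t\rangle\le\langle\bar W-\bar W^2,C_t\rangle .$$

Since $e^u\le1+u+u^2$ for $|u|\le1$, we obtain $\sum_ip_ie^{\varepsilon\xi_i}\le\exp(\varepsilon^2\langle\bar W-\bar W^2,C_t\rangle)$. This is the second claim. ∎

The spare capacity pays for the variance of the mixture. Related gains from slightly enlarging the learner's options appear in [22, 23].

**Theorem 2.** *Algorithm 1 keeps $R_i\le(\ln N)/\varepsilon$ for every $i$. For $1\le d\le k$, regret at most $(Mk/d)\ln(nT+1)$ is achievable against all diagonal comparators of movement at most $M$, whatever their loss.*

*Proof.* By Lemma 1, $\sum_ie^{\varepsilon R_i}$ never increases from its initial value $N$.

A diagonal comparator is determined by the at most $M$ pairs (time, coordinate) at which an entry flips. There are therefore at most $(nT+1)^M$ of them. Use each as a strategy, with $m=k$ and $\varepsilon=d/k$. ∎

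## 4 Online Adaptive PCA with Spare Dimensions

Counting does not extend to PCA, because a subspace can spend its movement on arbitrarily many small rotations. We need two supporting results. The first removes the part of $C_t$ that the learner already captures in full.

**Lemma 2.** *Let $\Pi$ be a projection and $0\preceq C\preceq I$. Define*

$$G=C-\Pi C\Pi,\qquad C^\perp=\Pi^\perp C\Pi^\perp,\qquad Y=\Pi C\Pi^\perp C\Pi. \tag{2}$$

*Then $\|G\|_2\le1$, $0\preceq Y\preceq I$, $\operatorname{Tr}Y\le\operatorname{Tr}C^\perp$ and $G^2\preceq2C^\perp+2Y$. If a symmetric $X$ commutes with $\Pi$, then $\langle X,G\rangle=\langle X,C^\perp\rangle$.*

*Proof.* Both $C$ and $\Pi C\Pi$ lie between $0$ and $I$, and $Y$ is the Gram matrix of the contraction $\Pi^\perp C\Pi$. Since $C\Pi C\preceq C^2\preceq C$, we have $\operatorname{Tr}Y=\operatorname{Tr}(\Pi^\perp C\Pi C\Pi^\perp)\le\operatorname{Tr}C^\perp$.

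From $G=C\Pi^\perp+\Pi^\perp C\Pi$ we get $\|G\mathbf v\|_2^2\le2\mathbf v^\top C^\perp\mathbf v+2\mathbf v^\top Y\mathbf v$ for every $\mathbf v$. Finally, $G-C^\perp$ has only off-diagonal blocks with respect to $\Pi$. ∎

The second result concerns the potential $\phi(Q,Z)=\Delta(Q,Z)+\operatorname{Tr}Q\ge0$.

**Lemma 3.** *Let $Q\succeq0$ and $Z\succ0$.*

*(a) If $X$ is symmetric and $\|X\|_2\le1$, then*
$$\phi(Q,e^{\ln Z+X})\le\phi(Q,Z)-\langle Q-Z,X\rangle+\langle Z,X^2\rangle .$$

*(b) If $0\prec K\preceq I$, then*
$$\phi(KQK,KZK)\le\phi(Q,Z)-\tfrac12\langle Z,I-K^2\rangle .$$

*(c) If $E\succeq0$, $\alpha>0$ and $\|Q+E\|_2\le R$, then*
$$\phi(Q+E,Z+\alpha I)\le\phi(Q,Z)+\alpha n+\ln(eR/\alpha)\operatorname{Tr}E .$$

*Proof.* Write $\phi(Q,Z)=S(Q,Z)+\operatorname{Tr}Z$, where $S(Q,Z)=\operatorname{Tr}(Q\ln Q-Q\ln Z)$.

(a) The term $S$ changes by $-\langle Q,X\rangle$. The Golden–Thompson inequality gives $\operatorname{Tr}e^{\ln Z+X}\le\langle Z,e^X\rangle\le\langle Z,I+X+X^2\rangle$.

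(b) Assume $K\ne I$. We use the data processing inequality [24]: $S$ does not increase when a completely positive trace-preserving map is applied to both arguments. Take the map $X\mapsto KXK\oplus\langle X,I-K^2\rangle$. With $a=\langle Q,I-K^2\rangle$ and $b=\langle Z,I-K^2\rangle>0$,

$$S(KQK,KZK)\le S(Q,Z)-a\ln(a/b)\le S(Q,Z)+b/e .$$

Also $\operatorname{Tr}(KZK)=\operatorname{Tr}Z-b$, and $1-1/e\ge1/2$.

(c) Adding $E$ raises the ordered eigenvalues of $Q$ by nonnegative amounts that sum to $\operatorname{Tr}E$. Hence $\operatorname{Tr}(Q\ln Q)$ grows by at most $(1+\ln R)\operatorname{Tr}E$. Now use $\ln(Z+\alpha I)\succeq\ln Z$ against $Q$, and $\ln(Z+\alpha I)\succeq(\ln\alpha)I$ against $E$. ∎

The algorithm keeps an anchor $A_t$ and two weight matrices $Z_t^\pm$. Because the update is multiplicative, the size of the weights in a direction acts as the step size in that direction. Set

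$$\alpha=\frac1{nT},\qquad \Lambda=\ln(8eknT^2),\qquad B=12\Lambda .$$

**Algorithm 2: Anchored online PCA**

Input: $0<\rho\le1/10$ and $0<\eta\le\rho/(4B)$. Set $A_1=0$ and $Z_1^\pm=\alpha I$. For $t=1,\dots,T$:

1. Let $F=A_t+Z_t^+-Z_t^-$, $\ Z=Z_t^++Z_t^-$ and $\bar F=\min(F_+,1)$.
2. If $\operatorname{Tr}\bar F>(1+\rho)k$, the round is *overfull*. Play $W_t=(1+\rho)k\,\bar F/\operatorname{Tr}\bar F$ and receive $C_t$. Set $Y=0$ and $G=C_t-\Gamma$, where $\Gamma$ projects onto the range of $F_+$.
3. Otherwise the round is *regular*. Let $\Pi$ project onto the eigenvectors of $F$ with eigenvalue at least $1-2\rho$. Play
$$W_t=\Pi+(1+\rho)\,\Pi^\perp(F_++2\eta Z)\,\Pi^\perp .$$
Receive $C_t$, and define $G$ and $Y$ by (2).
4. Let $V^\pm=\exp(\ln Z_t^\pm\pm\eta G)$ and $V=V^++V^-$.
5. Let $K'=I-4\eta^2Y$ and $\widehat V=K'VK'$.
6. Take the largest $\beta\in(0,1]$ with $\operatorname{Tr}\min(\beta\widehat V,B)\le Bk$. Let $K''=\min(\beta,B\widehat V^{-1})^{1/2}$.
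7. With $K=K''K'$, update
$$Z_{t+1}^\pm=KV^\pm K^\top+\alpha I,\qquad A_{t+1}=W_t+K(A_t-W_t)K^\top .$$

The factor $K'$ shrinks the weights in fully captured directions, and $K''$ caps them. Step 7 pulls the anchor towards the prediction by the same contraction. A round takes a constant number of eigendecompositions and matrix products, so its cost is $O(n^3)$, as in [7].

**Lemma 4.** *In every round $W_t\in\mathcal W_{(1+5\rho)k}$. Moreover, for every rank-$k$ projection $U$,*

$$\begin{aligned}\langle U-W_t,C_t\rangle-(B\eta)^2\ell_t\le{}&\langle U-F,G\rangle-\eta\langle Z,G^2\rangle\\&+2\eta\langle V,Y\rangle-8\eta\Lambda\|Y(U-W_t)\|_1 .\end{aligned}\tag{3}$$

*Proof.* We drop the index $t$. Since $K''\widehat VK''=\min(\beta\widehat V,B)$ and $\alpha n\le1$, every round starts with

$$\|Z\|_2\le2B,\qquad\operatorname{Tr}Z\le2Bk .$$

In particular $2\eta\|Z\|_2\le\rho$ and $2\eta\operatorname{Tr}Z\le\rho k$.

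*Overfull rounds.* Clearly $W\in\mathcal W_{(1+\rho)k}$ and $\|G\|_2\le1$. The matrix $F-W$ commutes with $\Gamma$. It is positive semidefinite on the range of $\Gamma$ and negative semidefinite on the complement. Hence $\langle F-W,C\rangle\le\langle F-W,\Gamma\rangle$, that is, $\langle F-W,G\rangle\le0$. Also $\langle U-W,\Gamma\rangle\le-\rho k$. Therefore

$$\langle U-W,C\rangle\le\langle U-F,G\rangle-\rho k .$$

This implies (3), because $Y=0$ and $\eta\langle Z,G^2\rangle\le\eta\operatorname{Tr}Z\le\rho k$.

*Regular rounds.* On the range of $\Pi^\perp$, the eigenvalues of $W$ lie in $[0,(1+\rho)(1-\rho)]$. Also

$$\operatorname{Tr}W\le\frac{\operatorname{Tr}\bar F+\rho k}{1-2\rho}\le\frac{1+2\rho}{1-2\rho}\,k\le(1+5\rho)k .$$

Define the nonnegative numbers

$$\zeta=\operatorname{Tr}C^\perp,\qquad\omega=\langle F_++2\eta Z,C^\perp\rangle,\qquad\chi=\langle I-U,\Pi C\Pi\rangle .$$

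Then $\langle W,C\rangle=\operatorname{Tr}(\Pi C)+(1+\rho)\omega$ and $\langle U,C\rangle=\langle U,G\rangle+\operatorname{Tr}(\Pi C)-\chi$. By Lemma 2, $\langle F,G\rangle=\langle F,C^\perp\rangle\le\omega-2\eta\langle Z,C^\perp\rangle$. Together these give

$$\langle U-W,C\rangle\le\langle U-F,G\rangle-2\eta\langle Z,C^\perp\rangle-\chi-\rho\omega. \tag{4}$$

We use the three negative terms in turn.

First, Duhamel's formula gives $\|e^X-e^{X'}\|_2\le\|X-X'\|_2\max\{\|e^X\|_2,\|e^{X'}\|_2\}$ for symmetric $X,X'$. So $\|V-Z\|_2\le4Be^\eta\eta\le5B\eta$. With Lemma 2 this yields

$$-2\eta\langle Z,C^\perp\rangle\le-\eta\langle Z,G^2\rangle+2\eta\langle V,Y\rangle+10B\eta^2\zeta. \tag{5}$$

Second, $\Pi W=\Pi$, so

$$\|Y(U-W)\|_1\le\|\Pi C\Pi^\perp\|_F\,\|\Pi^\perp C\Pi(I-U)\|_F\le\sqrt{\zeta\chi}.$$

By the arithmetic–geometric mean inequality,

$$-\chi\le-8\eta\Lambda\|Y(U-W)\|_1+16\Lambda^2\eta^2\zeta. \tag{6}$$

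Third, $10B+16\Lambda^2\le B^2$, so the last terms of (5) and (6) sum to at most $(B\eta)^2\zeta$. Since $\zeta=\ell+(1+\rho)\omega$ and $(1+\rho)(B\eta)^2\le\rho$, we have $(B\eta)^2\zeta-\rho\omega\le(B\eta)^2\ell$. Substituting into (4) proves (3). ∎

We can now state the main upper bound.

**Theorem 3.** *Let $1\le d\le k$ and $\rho=d/(10k)$. Algorithm 2 plays matrices in $\mathcal W_{k+d/2}$, and for all data and comparators satisfying (1),*

$$\mathcal R\le2(B\eta)^2L+BM/\eta .$$

*For $\eta=\min\{\rho/(4B),\,(M/(BL))^{1/3}\}$ this gives*

$$\mathcal R\le3B^{4/3}L^{1/3}M^{2/3}+40B^2Mk/d .$$

*Proof sketch.* Represent the comparator as $U_t=A_t+Q_t^+-Q_t^-$ with $Q_t^\pm\succeq0$, and contract $Q_t^\pm$ together with the weights. By Lemma 3(b) this lowers the potential. The representation must then be repaired, at a cost that depends only on $U_t-W_t$ and on the comparator's movement. Lemma 4 covers the repair caused by $K'$. The drop in potential under $K''$ covers the repair caused by $K''$. The full proof is in Appendix A. ∎

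On diagonal data all matrices in Algorithm 2 are diagonal, so $Y=0$. The last terms of (5) and (6) are then unnecessary, and the term $2(B\eta)^2L$ disappears. This gives an efficient version of Theorem 2, up to a logarithmic factor.

Algorithm 1 removes the need to know $L$ and $M$.

**Theorem 4.** *Let $1\le d\le k$ and $\operatorname{Tr}C_t\le1$. There is an algorithm that knows only $n,k,d,T$, takes $\widetilde O(n^3)$ operations per round, and has regret $\widetilde O(L^{1/3}M^{2/3}+Mk/d)$ on every interval against every comparator. Here $L$ and $M$ are the comparator's loss and movement on that interval, including the initial $k$.*

*Proof.* On each dyadic interval run copies of Algorithm 2 with $\rho=d/(10k)$ and $\eta=2^{-j}\rho/(4B)$ for $0\le j\le\log_2T$. Combine them by Algorithm 1 with $m=k+d/2$ and $\varepsilon=d/(3k)$. Then $(1+\varepsilon)m\le k+d$, and $O(\ln^2(2T))$ copies are awake at any time.

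Any interval is a disjoint union of $O(\ln(2T))$ dyadic intervals. On each of them the comparator has loss at most $L\le T$ and movement at most $M$. Some copy has $\eta$ within a factor of two of the value in Theorem 3. By Theorem 2, the regret to that copy is $O((k/d)\ln(2T))$. Summing over the dyadic intervals proves the claim. ∎

## 5 Extension to Rank $k$ and to Variance Minimization

Lemma 2 also gives the sharp bound for $d=0$. We combine it with the shifted entropy used in paging [25], and with a rounding step that removes a fraction of a dimension, as in [26].

Let $\delta=1/k$ and $\mathcal X=\{X\in\mathcal W_k:\operatorname{Tr}X=k\}$. Write $\widetilde X=(1+\delta)I-X$.

**Algorithm 3: Online PCA without spare dimensions**

Input: $0<\eta\le1/44$. Set $\theta=14\eta$, $\rho=\theta/k$ and $X_1=(k/n)I$. For $t=1,\dots,T$:

1. Play $W_t=\big(\min((1+\rho)X_t,1)-\theta I\big)_+/(1-\theta)$ and receive $C_t$.
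2. Let $\Pi$ project onto the eigenvectors of $(1+\rho)X_t$ with eigenvalue at least $1$. Define $G$ by (2).
3. Set $X_{t+1}=\arg\min_{X\in\mathcal X}\Delta\big(\widetilde X,\ \exp(\ln\widetilde X_t-\eta G)\big)$.

Step 3 rescales the eigenvalues of the exponential by a common factor and clips them to $[\delta,1+\delta]$.

**Theorem 5.** *Algorithm 3 plays matrices in $\mathcal W_k$. Consider an interval $[r,s]$ on which the comparator has loss at most $L$ and*

$$\Big(2\min\{k,n-k\}+\sum_{t=r+1}^s\|U_t-U_{t-1}\|_1\Big)\ln(k+1)\le D .$$

*The regret on $[r,s]$ is at most $44\eta L+2D/\eta$. This is $O(\sqrt{LD}+D)$ for $\eta=\min\{1/44,\sqrt{D/L}\}$.*

The proof is in Appendix B. Under (1) we may take $D=2M\ln(k+1)$.

For fixed comparators, Theorem 5 gives the adaptive regret bound of [7] with $D=2\min\{k,n-k\}\ln(k+1)$. Variance minimization over unit vectors is the case $k=n-1$, where $I-P_t=\mathbf y_t\mathbf y_t^\top$. There the adaptive regret is $O(\sqrt{L\ln n}+\ln n)$, the same order as the static bound.

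## 6 Lower Bounds

**Theorem 6.** *Let $M\ge2k$. The following hold for PCA data once $n$ and $T$ exceed a fixed polynomial in $k,d,L,M$:*

*(i) $\mathcal R^*=\Omega(M)$.*

*(ii) $\mathcal R^*=\Omega(\min\{\sqrt{LM},Mk/d\})$.*

*(iii) $\mathcal R^*=\Omega(L^{1/3}M^{2/3})$.*

*For $d=0$, $n>k$ and all sufficiently large $T$:*

*(iv) $\mathcal R^*=\Omega(\sqrt{LM\ln(k+1)}+M\ln(k+1))$.*

The proof is in Appendix C. Parts (i), (ii) and (iv) use diagonal data and diagonal comparators. With Theorems 2 and 5, they show that the minimax regret for subsets of experts is $\widetilde\Theta(M+\min\{\sqrt{LM},Mk/d\})$.

Part (iii) uses small rotations. In a block of $\tau$ rounds, a rotation by about $\tau^{-1/2}$ gains a constant over the learner. Subsets have no such move.

## 7 Conclusion

We have found the minimax regret for tracking a subspace as a function of the loss, the movement, the rank and the number of spare dimensions. Without spare dimensions, PCA and the experts problem have the same rate. With one spare dimension both become easier, and they separate polynomially.

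Three questions remain. The logarithmic factors for $d\ge1$ are not determined. The lower bounds assume $M\ge2k$, so they do not cover comparators that barely move after the first round. Finally, our algorithms store $n\times n$ matrices. Nearly optimal static regret is now possible with linear memory [27], and we do not know whether the rate of Theorem 3 is.

# Supplementary

## A Proof of Theorem 3

Feasibility follows from Lemma 4. Set $U_{T+1}=U_T$. In round $t$ write $H=U_t-W_t$, so that $\|H\|_2\le1$ and $\|H\|_1\le3k$.

**Representing the comparator.** We construct $Q_t^\pm\succeq0$ with

$$U_t=A_t+Q_t^+-Q_t^- . \tag{7}$$

Start with $Q_1^+=U_1$ and $Q_1^-=0$. Given (7) at time $t$, the anchor update gives

$$U_{t+1}-A_{t+1}=K(Q_t^+-Q_t^-)K^\top+E_t,$$

where

$$E_t=(U_{t+1}-U_t)+(H-KHK^\top).$$

So (7) is preserved by $Q_{t+1}^\pm=KQ_t^\pm K^\top+(E_t)_\pm$.

Since $K$ is a contraction, $\|E_t\|_1\le8k$ for $t<T$ and $\|E_T\|_1\le6k$. Hence $\operatorname{Tr}Q_t^\pm\le8kT$ throughout. Lemma 3(c) therefore applies with $R=8kT$, for which $\ln(eR/\alpha)=\Lambda$.

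**The potential.** Let $\Phi_t=\phi(Q_t^+,Z_t^+)+\phi(Q_t^-,Z_t^-)\ge0$. Initially $\Phi_1=k\ln(1/\alpha)+2\alpha n\le\Lambda k+2$.

For each sign apply Lemma 3(a), then Lemma 3(b) with $K'$, then Lemma 3(b) with $K''$, and finally Lemma 3(c). By (7), $(Q_t^+-Z_t^+)-(Q_t^--Z_t^-)=U_t-F$. Also $I-K'^2\succeq4\eta^2Y$. We obtain

$$\begin{aligned}\Phi_{t+1}-\Phi_t\le{}&-\eta\langle U_t-F,G\rangle+\eta^2\langle Z,G^2\rangle-2\eta^2\langle V,Y\rangle\\&-\tfrac12\langle\widehat V,I-K''^2\rangle+\Lambda\|E_t\|_1+2/T .\end{aligned}\tag{8}$$

**The repair cost.** For a symmetric contraction $X$, the identity $H-XHX=(I-X)H+XH(I-X)$ gives $\|H-XHX\|_1\le2\|(I-X)H\|_1$. Moreover,

$$H-KHK^\top=(H-K''HK'')+K''(H-K'HK')K'' .$$

Therefore

$$\|E_t\|_1\le\|U_{t+1}-U_t\|_1+8\eta^2\|YH\|_1+2\|(I-K'')H\|_1. \tag{9}$$

**The capping step.** Write $I-K''=\sigma I+J$, where $\sigma=1-\sqrt\beta$ and $J\succeq0$. Put $h=\sigma k+\operatorname{Tr}J$. Then

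$$\|(I-K'')H\|_1\le\sigma\|H\|_1+\|H\|_2\operatorname{Tr}J\le3h .$$

Let $V_c=\min(\beta\widehat V,B)\preceq\widehat V$. On the range of $J$, the matrix $V_c$ equals $BI$. If $\sigma>0$, then $\operatorname{Tr}V_c=Bk$ by the maximality of $\beta$. Hence

$$\langle\widehat V,I-K''^2\rangle\ge\langle V_c,I-K''\rangle=Bh .$$

Since $B=12\Lambda$, it follows that

$$2\Lambda\|(I-K'')H\|_1\le\tfrac12\langle\widehat V,I-K''^2\rangle. \tag{10}$$

**Summing.** Substitute (9) and (10) into (8). The terms involving $G$ and $Y$ add up to $-\eta$ times the right side of (3). By Lemma 4,

$$\eta\big(\langle U_t-W_t,C_t\rangle-(B\eta)^2\ell_t\big)\le\Phi_t-\Phi_{t+1}+\Lambda\|U_{t+1}-U_t\|_1+2/T .$$

Let $\bar{\mathcal R}=\sum_t\langle U_t-W_t,C_t\rangle\ge\mathcal R$. Then $\sum_t\ell_t\le L+\bar{\mathcal R}$, and summing over $t$ gives

$$\big(1-(B\eta)^2\big)\bar{\mathcal R}\le(B\eta)^2L+(\Lambda M+4)/\eta .$$

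We have $(B\eta)^2\le1/2$ and $2(\Lambda M+4)\le BM$, which proves the first bound.

For the stated $\eta$, the first term of that bound is at most $2B^{4/3}L^{1/3}M^{2/3}$. The second is at most $B^{4/3}L^{1/3}M^{2/3}+4B^2M/\rho$. ∎

## B Proof of Theorem 5

**Feasibility.** Clearly $0\preceq W_t\preceq I$. If $W_t$ has rank at most $k$, its trace is at most $k$. Otherwise, since $\operatorname{Tr}((1+\rho)X_t)=k+\theta$,

$$\operatorname{Tr}W_t\le\frac{k+\theta-(k+1)\theta}{1-\theta}=k .$$

**One round.** Use the notation (2), and define the nonnegative numbers

$$a=\langle I-(1+\rho)X_t,C^\perp\rangle,\qquad\omega=\langle X_t,C^\perp\rangle .$$

Since $I-W_t\preceq(I-(1+\rho)X_t)_+/(1-\theta)$, we have $(1-\theta)\ell_t\le a$. By Lemma 2 and $G\preceq C_t$,

$$\langle\widetilde X_t-\widetilde U_t,G\rangle=\langle I-X_t,G\rangle-\langle I-U_t,G\rangle\ge a+\rho\omega-\langle I-U_t,C_t\rangle .$$

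The matrix $Y$ is supported on the range of $\Pi$, where $\widetilde X_t\preceq(\delta+\rho)I$. Also $\rho\le\delta\le1$ and $\operatorname{Tr}C^\perp=a+(1+\rho)\omega$. Lemma 2 therefore gives

$$\langle\widetilde X_t,G^2\rangle\le2(a+\rho\omega)+(4\delta+2\rho)\operatorname{Tr}C^\perp\le8a+14\delta\omega .$$

Apply Lemma 3(a), which holds equally for $\Delta$. Then apply the generalized Pythagorean theorem [3]: a Bregman projection onto a convex set does not increase the divergence from any point of that set. Since $14\eta\delta=\rho$, the terms in $\omega$ cancel, and

$$\Delta(\widetilde U_t,\widetilde X_t)-\Delta(\widetilde U_t,\widetilde X_{t+1})\ge\eta\big((1-8\eta)a-\langle I-U_t,C_t\rangle\big). \tag{11}$$

Here $(1-8\eta)a\ge(1-22\eta)\ell_t$.

**Summing.** For $X,U\in\mathcal X$, the eigenvalues of $\widetilde X$ and $\widetilde U$ lie in $[\delta,1+\delta]$. So the gradient of $\Delta$ in its first argument satisfies $\|\ln\widetilde U-\ln\widetilde X\|_2\le\ln(k+1)$. Thus $U\mapsto\Delta(\widetilde U,\widetilde X)$ is $\ln(k+1)$-Lipschitz in trace norm on $\mathcal X$. It vanishes at $U=X$, and $\|U_r-X_r\|_1\le2\min\{k,n-k\}$.

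Summing (11) over $[r,s]$ gives

$$(1-22\eta)\sum_{t=r}^s\ell_t\le\sum_{t=r}^s\langle I-U_t,C_t\rangle+D/\eta .$$

The theorem follows because $1/(1-22\eta)\le1+44\eta\le2$. ∎

## C Proof of Theorem 6

In each part we draw the data at random, independently of the learner, and give a comparator that always satisfies (1). A lower bound on the expected regret then bounds $\mathcal R^*$ from below. Unused rounds have $\mathbf x_t=0$. We call $\|P\mathbf x\|_2^2$ the gain of $P$, so regret is the comparator's gain minus the learner's.

**(i)** Use $b=\lfloor M/(2k)\rfloor\ge M/(4k)$ blocks. Each consists of $k$ independent uniform draws from $2(k+d)$ basis vectors.

In each block the comparator uses a coordinate subspace containing all the draws. Its loss is zero and its movement is at most $2kb\le M$. The learner loses at least $1/2$ per round in expectation. The regret is at least $bk/2\ge M/8$.

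**(ii)** Let $m=\lfloor\min\{L/M,(k/(4d))^2\}\rfloor$. If $m=0$, the claim follows from (i). Otherwise use the same number $b$ of blocks. Each consists of $km$ independent uniform draws from $2k$ basis vectors, which are arranged in $k$ pairs.

In each block the comparator keeps the more frequent member of each pair. Its movement is at most $M$ and its loss is at most $bkm/2\le L$.

Let $S$ be the difference between the two counts of a pair. Then $\mathbb ES^2=m$ and $\mathbb ES^4\le m+3m^2\le4m^2$. By Hölder's inequality,

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{\sqrt m}2 .$$

The comparator's expected gain per block is thus at least $km/2+k\sqrt m/4$. The learner's is at most $km/2+dm/2$. Since $d\sqrt m\le k/4$, the regret is at least $bk\sqrt m/8\ge M\sqrt m/32$, which has the required order.

**(iii)** If $L<M$, the claim follows from (i). Otherwise put

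$$b_0=L^{1/3}M^{2/3}/8,\qquad b=\lceil b_0\rceil,\qquad\tau=\lfloor2L/b\rfloor .$$

Then $b\le L$ and $\tau\ge L/b$. Reserve a basis vector $\mathbf e_0$, a further $k-1$ idle coordinates, and $\tau$ disjoint groups of $2(k+d)\tau$ coordinates each.

Use $b$ blocks of $\tau$ rounds. In round $j$ of a block, present

$$\mathbf x=(\mathbf e_0+\boldsymbol\xi_j)/\sqrt2,$$

where $\boldsymbol\xi_j$ is a fresh uniform basis vector from group $j$ with a uniform sign. The matrix $\mathbb E\,\mathbf x\mathbf x^\top$ has one eigenvalue $1/2$, and all others are at most $1/(4(k+d)\tau)$. So the learner's expected gain is at most $1/2+1/(4\tau)$.

In each block the comparator uses the idle coordinates and the direction

$$\mathbf u=\mathbf e_0+\frac1\tau\sum_{j=1}^\tau\boldsymbol\xi_j .$$

Its gain in every round is $(\mathbf u^\top\mathbf x)^2/\|\mathbf u\|_2^2=1/2+1/(2\tau)$. Its total loss is therefore at most $b\tau/2\le L$.

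The angle between $\mathbf u$ and $\mathbf e_0$ has sine at most $\tau^{-1/2}$, so the movement is at most $k+4(b-1)/\sqrt\tau$. If $b=1$, this equals $k$. If $b\ge2$, then $b-1\le b_0$ and $b\le2b_0$, so it is at most

$$k+4b_0\sqrt{2b_0/L}=k+M/4\le M .$$

The regret is at least $b/4\ge L^{1/3}M^{2/3}/32$.

**(iv)** Put $N=k+1$, $b=\lfloor M/4\rfloor+1$ and $m=\lfloor L/b\rfloor+1$. In each of $b$ blocks, draw uniformly from $N$ basis vectors until every one has been drawn at least $m$ times. Present the zero vector in place of the final draw.

The comparator omits the coordinate that was completed last. Its loss is $b(m-1)\le L$, and its movement is at most $k+2(b-1)\le M$.

Generate the draws of a block by $N$ independent unit-rate Poisson processes. The block ends at time $\max_iS_i$, where each $S_i$ is a sum of $m$ independent unit exponentials. The expected number of draws is $N\,\mathbb E\max_iS_i$. Each draw costs the learner at least $1/N$ in conditional expectation, and erasing the last draw saves at most $1$. So the expected regret per block is at least

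$$g=\mathbb E\max_i(S_i-m).$$

We bound $g$ twice by Jensen's inequality. Conditioning on the first summand of each $S_i$ gives

$$g\ge\sum_{j=2}^N\frac1j\ge\tfrac12\ln N .$$

Conditioning instead on which summands exceed their median $\ln2$ gives

$$g\ge(\ln2)\ \mathbb E\max_{i\le N}\sum_{j=1}^m\sigma_{ij},$$

where the $\sigma_{ij}$ are independent uniform signs. By the standard bound for the maximum of $N\ge2$ independent random walks (see [28]), the last expectation is $\Omega(\min\{m,\sqrt{m\ln N}\})$.

Together the two bounds give $g=\Omega(\sqrt{m\ln N}+\ln N)$. Since $m\ge L/b$ and $b\ge M/4$, the total $bg$ has the required order.

Finally, the sequence has finite expected length. Truncating it at $T$ preserves (1). It changes the expected regret by an amount that tends to zero as $T\to\infty$, uniformly over learners. ∎
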